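# A single interpoint distance law can determine every nonatomic multivariate distribution

Claude

*Autonomous unpublished manuscript*

Maa, Pearl and Bartoszyński characterized the equality of two distributions on $\mathbb R^k$ by two equalities among three laws of interpoint distances. For every norm and every $\varepsilon>0$, we construct a metric $d$ within a factor $1\pm\varepsilon$ of that norm for which either equality alone suffices, provided the distributions have no atoms. In particular, the law of $d(X_1,X_2)$ determines every nonatomic distribution. An increasing transform of $d$ is infinitely differentiable. In the other direction, a smooth, symmetric, nonnegative function vanishing on the diagonal can have this property only if all its derivatives vanish there too. This excludes the analytic functions of this kind, and also all Riemannian distances.

*AMS subject classifications.* Primary 62H05; secondary 62E10.
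*Key words and phrases.* Distance distribution, defining statistic, two-sample problem, general position.

## 1. Introduction

Let $X_1,X_2,\ldots\sim F$ and $Y_1,Y_2,\ldots\sim G$ be independent random vectors in $\mathbb R^k$, and let $h$ be a symmetric function of two points. Writing $=_{\mathscr L}$ for equality in law, consider

$$h(X_1,X_2)=_{\mathscr L}h(Y_1,Y_2),\tag{1}$$

$$h(X_1,X_2)=_{\mathscr L}h(X_3,Y_3).\tag{2}$$

Maa, Pearl and Bartoszyński (1996) proved that (1) and (2) together force $F=G$ in two settings, with $h\ge0$ vanishing exactly on the diagonal. In the first, the laws are discrete. In the second, they have square-integrable densities satisfying a Lebesgue point condition, and $h$ is continuous, homogeneous and translation invariant. Betken, Marjanovic and Proksch (2025) replaced homogeneity and invariance by conditions on the volumes of balls and the oscillation of the densities. They also use both equalities.

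Remark 3 of Maa, Pearl and Bartoszyński shows by a discrete example that one equality is not enough in general. It also announces that (2) suffices for the maximum norm under further conditions on characteristic functions. For a translation-invariant $h$, however, neither equality can suffice for all densities: a shift of $F$ satisfies (1), and an equal mixture of $G$ and a shift of $G$ satisfies (2).

Whether (1) can suffice for some other $h$ is an instance of the problem of *defining statistics* studied by Linnik (1956), who gave positive results for classes of symmetric univariate densities. Known multivariate results for one distance law concern special families. For example, Boutin and Kemper (2004) recover generic finite configurations up to a rigid motion, and Mémoli and Needham (2022) give characterizations of spheres together with counterexamples for curves. The reconstruction theorem of Gromov (1999) applies to general metric measure spaces, but uses the laws of distance matrices of every order. Denny (1964) constructed a continuous real function on $\mathbb R^k$ that is injective off a Lebesgue null set. That function identifies densities, but no continuous function of one observation identifies all nonatomic laws when $k\ge2$ (Remark 1).

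We show that every norm has an arbitrarily small bi-Lipschitz perturbation for which either (1) or (2) alone identifies all nonatomic laws. One metric serves for all these laws, including the singular ones, and no moments are required. We then show that this is impossible for a smooth nonnegative $h$ that vanishes on the diagonal and does so to finite order at some point, whether or not $h$ has any invariance. Section 2 contains both theorems. Section 3 gives consequences for testing and estimation.

## 2. Main results

All measures are Borel, and *smooth* means $C^\infty$. A *pair* is a point $p=(x,y)$ of $\mathbb R^k\times\mathbb R^k$, and $\bar p=(y,x)$ is its mirror image. We write $H_*\nu$ for the image of a measure $\nu$ under $H$, and $|\pi|$ for the mass of a positive measure $\pi$.

**THEOREM 1.** *Let $k\ge1$, let $\|\cdot\|$ be a norm on $\mathbb R^k$ and let $0<\varepsilon<1$. There is a metric $d$ on $\mathbb R^k$, smooth off the diagonal, such that*

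$$(1-\varepsilon)\|x-y\|\le d(x,y)\le(1+\varepsilon)\|x-y\|$$

*and the following hold with $h=d$.*

(i) *For nonatomic $F$ and $G$, each of* (1) *and* (2) *by itself implies $F=G$.*

(ii) *For arbitrary $F$ and $G$,* (1) *and* (2) *together imply $F=G$.*

The metric will be constant on a sparse family of boxes $Q\times Q'$, with different constants on different boxes. The atoms of the distance law then reveal the products $F(Q)F(Q')$. Coding separated cubes by distinct values is an idea from Kolmogorov's (1957) superposition theorem. Here the Lipschitz requirement keeps the boxes sparse, and a singular law may avoid them all. We place them so that any set avoiding them is extremely thin. A random perturbation away from the boxes then detects differences on thin sets.

Every norm can be approximated, with ratio uniformly close to 1, by a norm that is smooth off the origin. After rescaling, we may therefore assume that our norm is smooth off the origin and that $|z|_\infty\le\|z\|\le C|z|_\infty$. Put $t=t(x,y)=\|x-y\|$. Balls in $\mathbb R^k$ refer to this norm, and gradients are measured in its dual $\|\cdot\|_*$.

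Let $U$ be a symmetric open set of off-diagonal pairs. A continuous symmetric function $H$ is in *general position* on $U$ if, for every $s$, each family $E$ of unordered pairs of $U$ formed from $s$ points yields at least $|E|-ks$ distinct values of $H$.

Let $m$ be a measure on $\mathbb R^k$ of mass at most 1. A *collision measure* for $(H,m)$ is a measure $\pi$ on couples of pairs $(p,p')$ such that both marginals are at most $m\otimes m$, and $\pi$-almost everywhere

$$H(p)=H(p'),\qquad p'\notin\{p,\bar p\}.$$

**LEMMA 1.** *Let $H$ be in general position on $U$, and put $\alpha=\max_x m(\{x\})$.*

(i) *If $\alpha=0$, then $(m\otimes m)(U\cap\{H=c\})=0$ for every $c$.*

(ii) *If $\pi$ is a collision measure on $U\times U$ whose first marginal is carried by a finite set, then $|\pi|\le8k\alpha$.*

**PROOF.** Let $W\subset\mathbb R$ be finite, let $V=U\cap H^{-1}(W)$, and let $m_c$ be the nonatomic part of $m$. Fix distinct points $x_1,\ldots,x_{k+1}$. If $M$ points $y$ satisfy $(x_i,y)\in V$ for all $i$, general position gives

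$$|W|\ge(k+1)M-k(M+k+1)=M-k(k+1).$$

So there are only finitely many such $y$. By Fubini's theorem, for $m_c$-almost every $y$ the $(k+1)$-tuples of distinct points of $V_y=\{x:(x,y)\in V\}$ form an $m^{\otimes(k+1)}$-null set. The restriction of $m$ to $V_y$ is then supported by at most $k$ points. Hence

$$(m\otimes m_c)(V)\le k\alpha.\tag{3}$$

This proves (i).

For (ii), let $W$ be the set of values of $H$ on the given finite set. Let $V_1$ consist of the pairs in $V$ with a coordinate that is not an atom of $m$. By (3), $(m\otimes m)(V_1)\le2k\alpha$.

List the atoms as $x_1,x_2,\ldots$, with masses $m_1\ge m_2\ge\cdots$. Order the unordered pairs of atoms lying in $U$ by their larger index, and then by their smaller index. Call such a pair a *repeat* if an earlier one has the same value of $H$. Let $e_i$ be the number of repeats with larger index $i$. General position gives $e_1+\cdots+e_s\le ks$, so summation by parts gives $\sum e_im_i\le k\sum m_i\le k$. The set $V_2$ of repeats, taken in both orders, therefore satisfies

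$$(m\otimes m)(V_2)\le2\alpha\sum e_im_i\le2k\alpha.$$

For $\pi$-almost every $(p,p')$, one of $p,p'$ lies in $V_1\cup V_2$. The bounds on the two marginals now give (ii). $\square$

We next pass from finite sets to finite unions of small balls, uniformly in $m$. Let $B_n$ be the closed ball of radius $n$ about the origin. Let $\omega_n(m)$ be the supremum of the masses of open balls of radius $1/n$. For a compact symmetric set $K\subset B_n\times B_n$, put

$$C_n(K)=\{(p,p')\in K\times K:\operatorname{dist}(p',\{p,\bar p\})\ge1/n\},$$

where dist is Euclidean distance. For $\delta\ge0$, let $\mathcal E(n,K,N,\delta)$ be the set of continuous functions $g$ on $K$ for which there exist

- a measure $m$ on $B_n$ of mass at most 1,
- a union $A$ of $N$ closed balls of radius $\delta$ with centers in $B_n$, and
- a collision measure $\pi$ for $(g,m)$ carried by $C_n(K)\cap\{p\in A\times A\}$,

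such that

$$|\pi|\ge8k\,\omega_n(m)+1/n.\tag{4}$$

**LEMMA 2.** *Let $H$ be a random continuous function that is almost surely in general position on an open set containing $K$. Then $P\{H|_K\in\mathcal E(n,K,N,\delta)\}\to0$ as $\delta\downarrow0$.*

**PROOF.** Write $\mathcal E(\delta)$ for this set. Suppose that $g_i\in\mathcal E(\delta_i)$, that $g_i\to g$ uniformly and that $\delta_i\to\delta$. Along a subsequence, the associated centers converge, and the associated measures $m_i,\pi_i$ converge weakly to some $m,\pi$.

The marginal inequalities pass to the limit. So does the identity $\int|g_i(p)-g_i(p')|\,d\pi_i=0$. The first marginal of $\pi$ is carried by $A\times A$, where $A$ is the union of the limiting balls. Finally, $|\pi_i|\to|\pi|$ and $\omega_n(m)\le\liminf\omega_n(m_i)$, so (4) persists. Thus $g\in\mathcal E(\delta)$.

It follows that the sets $\mathcal E(\delta)$ are closed and decrease to $\mathcal E(0)$ as $\delta\downarrow0$. No atom of $m$ exceeds $\omega_n(m)$, so Lemma 1(ii) gives $P\{H|_K\in\mathcal E(0)\}=0$. $\square$

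We now give the construction. Fix $0<\kappa\le1/48$, and put $\kappa_n=2^{-n-1}\kappa$, $s_{-1}=\infty$ and $H_{-1}=t$.

**LEMMA 3.** *For $n\ge0$ there are nonrandom numbers $s_n\downarrow0$, nonrandom families of sets $\mathcal P_n$, and random continuous symmetric functions $H_n$, smooth off the diagonal, with the following properties. Here $P_n$ denotes the union of all members of $\mathcal P_0,\ldots,\mathcal P_n$.*

(a) *$H_n=H_{n-1}$ outside $Z_n=\{s_n<t<2s_{n-1}\}$, and pointwise off the diagonal*

$$|H_n-H_{n-1}|\le\kappa_ns_n,\qquad\|\nabla_xH_n\|_*\le\|\nabla_xH_{n-1}\|_*+\kappa_n.$$

(b) *$\mathcal P_n$ consists of disjoint boxes $Q\times Q'\subset\{s_n<t<s_{n-1}\}$, where $Q,Q'$ are closed dyadic cubes of side $\ell_n\le s_n$. It is closed under mirror images. The function $H_n$ is constant on each box of $\mathcal P_0,\ldots,\mathcal P_n$. Almost surely, distinct boxes have the same constant only if they are mirror images.*

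(c) *Almost surely, $H_n$ is in general position on $U_n=\{t>s_n\}\setminus P_n$.*

(d) *For $n\ge1$, put*

$$K_n=\{p\in B_n\times B_n:\ t(p)\ge2s_{n-1},\ \operatorname{dist}(p,P_{n-1})\ge1/n\}.$$

*There are numbers $N_\sigma,\delta_\sigma$, $1\le\sigma\le2^k$, depending on $n$, such that*

$$P\{H_{n-1}|_{K_n}\in\mathcal E(n,K_n,N_\sigma,\delta_\sigma)\}\le2^{-n}.\tag{5}$$

*Moreover, every Borel set $S\subset B_n$ for which $S\times S$ meets no box of $\mathcal P_n$ is a union of $2^k$ Borel sets $S_\sigma$, where $S_\sigma$ is covered by $N_\sigma$ closed balls of radius $\delta_\sigma$ centered in $B_n$.*

**PROOF.** We use induction on $n$. For $n=0$, take $s_0=1$, $\mathcal P_0=\varnothing$ and $T=t$, and go directly to Step 4.

*Step 1: The scales.* Choose a smooth nondecreasing function $\beta:[0,\infty)\to[0,1]$ and a number $0<\theta<1/4$ such that

$$\beta=0\text{ on }[0,\theta],\qquad\beta=1\text{ on }[1/4,\infty),\qquad u\beta'(u)\le\kappa_n/2.$$

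This is possible because $\int du/u$ diverges at 0. Fix an even integer $L\ge C/\theta$, and put $\rho_0=s_{n-1}/2$.

For $\sigma=1,\ldots,2^k$ in turn, cover $B_n$ by finitely many sets of diameter at most $\rho_{\sigma-1}/2$. Let $N_\sigma$ be $L^k$ times the number of these sets. Since $K_n\subset U_{n-1}$, Lemma 2 lets us choose $0<\rho_\sigma<\rho_{\sigma-1}$ so that (5) holds with $\delta_\sigma=2\rho_\sigma$.

Finally, put $s_n=\rho_{2^k}/2$. Choose a dyadic side length $\ell=\ell_n$ so small that $\lambda=L\ell\le\kappa_ns_n/2$. Note that $s_n<s_{n-1}/4$ and $C\ell\le\theta\lambda<s_n$.

*Step 2: The boxes.* The cubes $\ell(j+[0,1]^k)$, $j\in\mathbb Z^k$, fall into $2^k$ *types* according to $j$ modulo 2. Number the types by $\sigma$. Distinct cubes of one type are disjoint. Let $\mathcal P_n$ consist of all boxes $Q\times(Q-w)$ such that, for some $\sigma$,

$$Q\text{ has type }\sigma,\qquad w\in\lambda\mathbb Z^k,\qquad\rho_\sigma<\|w\|\le\rho_{\sigma-1}.$$

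On any product $Q\times(Q-w)$ we have

$$|x-y-w|_\infty\le\ell,\qquad\|x-y-w\|\le\theta\lambda<s_n.\tag{6}$$

Thus the boxes lie in $\{s_n<t<s_{n-1}\}$. Since $L>4$, boxes with different $w$ are disjoint. Distinct boxes with the same $w$ use distinct cubes of one type, so they are disjoint too. Since $L$ is even, $Q-w$ has the same type as $Q$, and the family is closed under mirror images.

To verify the covering assertion in (d), let $S_\sigma$ be the part of $S$ lying in cubes of type $\sigma$. Divide it into at most $N_\sigma$ classes, according to the covering set from Step 1 and the cube index modulo $L$. Two points $x,y$ of one class lie in cubes $Q$ and $Q-w$ with $w\in\lambda\mathbb Z^k$. By (6), $\|w\|\le\rho_{\sigma-1}$. As $Q\times(Q-w)$ is not in $\mathcal P_n$, we must have $\|w\|\le\rho_\sigma$. Hence $\|x-y\|\le2\rho_\sigma=\delta_\sigma$, as required.

*Step 3: Flattening the norm.* For each $w\in\lambda\mathbb Z^k$ with $2s_n<\|w\|\le\rho_0$, define

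$$\Theta(z)=w+\beta(\|z-w\|/\lambda)(z-w)\qquad\text{when }\|z-w\|\le\lambda/3.$$

These balls are disjoint. Put $\Theta(z)=z$ elsewhere. The map $\Theta$ is smooth and odd, moves points by less than $\lambda$, and has derivative of operator norm at most $1+\kappa_n/2$.

Set $T(x,y)=\|\Theta(x-y)\|$. This function is smooth off the diagonal and equals $t$ outside $\{s_n<t<s_{n-1}\}$. It satisfies

$$|T-t|\le\kappa_ns_n/2,\qquad\|\nabla_xT\|_*\le1+\kappa_n/2.$$

By (6), $T=\|w\|$ on the box $Q\times(Q-w)$.

*Step 4: The random perturbation.* Take a sequence $\varphi_1,\varphi_2,\ldots$ of smooth, nonnegative, symmetric functions with compact support in $Z_n$, of the following two kinds.

- For each box of $\mathcal P_n$, include a function equal to 1 on that box and its mirror image, and equal to 0 on all other boxes constructed so far.
- For each open Euclidean ball in $\mathbb R^{2k}$ with rational center and radius and with closure in $Z_n\setminus P_n$, include a function that is positive exactly on that ball and its mirror image.

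Functions of the first kind exist because the boxes constructed so far are disjoint and form a locally finite family.

Let $\xi_i$ be independent uniform variables on $[0,1]$, independent of the earlier stages, and put $R=\sum c_i\xi_i\varphi_i$. Choose the constants $c_i>0$ so small that, for all values of the $\xi_i$, the series and each of its derivatives converge uniformly, with $|R|\le\kappa_ns_n/2$ and $\|\nabla_xR\|_*\le\kappa_n/2$. Define

$$H_n=H_{n-1}+(T-t)+R.$$

Since $H_{n-1}=t$ on $\{t\le s_{n-1}\}$ and $\|\nabla_xt\|_*=1$, property (a) follows. The values on earlier boxes are unchanged. The values on the new boxes, counted up to mirror image, are continuously distributed and independent of each other and of the earlier values. This gives (b).

*Step 5: General position.* Suppose that (c) fails for a family $E$ of pairs formed from $s$ points. Choose one representative pair for each value taken on $E$. At least $q=ks+1$ pairs $e_1,\ldots,e_q$ are not representatives. Denoting their representatives by $e_i'$, we have

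$$H_n(e_i)-H_n(e_i')=0,\qquad1\le i\le q.\tag{7}$$

The sets $Z_j\setminus P_j$, $j\le n$, cover $U_n$. Hence there are functions $\varphi^{(1)},\ldots,\varphi^{(q)}$ of the second kind, from stages at most $n$, such that $\varphi^{(j)}$ is positive at $e_j$ and zero at every other pair of $E$. The matrix with entries $\varphi^{(j)}(e_i)-\varphi^{(j)}(e_i')$ is then invertible.

There are countably many choices of $s$, of the pattern of indices in (7), and of these $q$ functions. Fix one choice, and condition on all the uniform variables except the $q$ attached to these functions. The configurations of $s$ distinct points at which the matrix is invertible form an open set $O\subset\mathbb R^{ks}$. On $O$, equation (7) expresses the $q$ uniform variables as a smooth function of the configuration. Since $q>ks$, the image of $O$ under this function has Lebesgue measure zero. So each choice has probability zero, and (c) follows. $\square$

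Put $H=\lim H_n$. By (a), $H=H_n$ on $\{t\ge2s_n\}$, so $H$ is smooth off the diagonal. Also

$$|H-t|\le\sum_{n:\,s_n<t}\kappa_ns_n\le\kappa t.\tag{8}$$

The function $H$ need not satisfy the triangle inequality, but an increasing transformation repairs this.

**LEMMA 4.** *There is a strictly increasing function $\Psi$ on $[0,\infty)$, smooth on $(0,\infty)$, such that $u\le\Psi(u)\le(1+48\kappa)u$ and $\Psi\circ H$ is a metric.*

**PROOF.** Let $\psi$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\psi(u)=u$ on $[0,1/8]$ and $\psi$ constant on $[1/4,\infty)$. Define

$$\Psi(u)=u+48\sum_{n\ge0}\kappa_ns_n\psi(u/s_n).$$

Near any $u>0$, all but finitely many terms are constant. Moreover $1\le\Psi'\le1+48\kappa\le2$. Only the triangle inequality remains to be checked.

Take three points $x,y,z$. By symmetry, we may assume that $0<a\le b$, where $a=\|x-y\|$ and $b=\|y-z\|$. Put

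$$J=\{n\ge0:s_n<2b\},\qquad\Delta=\sum_{n\in J}\kappa_n\min(a,s_n).$$

Let $r\ge-1$ be the largest index with $s_r>a$. The closed ball of radius $2b$ about $z$ contains $x$ and $y$. On this ball, $H_n(\cdot,z)=H_{n-1}(\cdot,z)$ for $n\notin J$. By (a), $H_r(\cdot,z)$ is therefore Lipschitz on the ball with constant $1+\sum_{n\in J,\,n\le r}\kappa_n$. Each stage $n>r$ belongs to $J$ and changes the difference of the values at $x$ and $y$ by at most $2\kappa_ns_n$. Thus

$$H(x,z)-H(y,z)\le a+2\Delta.$$

Write $A=H(x,y)$ and $B=H(y,z)$. By (8), we have $a\le A+\Delta$, $A\ge a/2$ and $B\ge b/2$. Consequently

$$\Psi(H(x,z))\le\Psi(A+B+3\Delta)\le\Psi(A+B)+6\Delta.$$

For $n\in J$ we have $B/s_n>1/4$, so $\psi((A+B)/s_n)=\psi(B/s_n)$. Also $s_n\psi(A/s_n)\ge\min(a,s_n)/8$. Using the subadditivity of $\psi$ for the other indices, we get

$$\Psi(A)+\Psi(B)-\Psi(A+B)\ge6\Delta.$$

The last two displays give the triangle inequality. $\square$

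**PROOF OF THEOREM 1.** By (5) and the Borel–Cantelli lemma, we can fix a realization for which (b) and (c) hold at every stage and

$$H|_{K_n}=H_{n-1}|_{K_n}\notin\mathcal E(n,K_n,N_\sigma,\delta_\sigma)\quad\text{for all large }n\text{ and all }\sigma.\tag{9}$$

Put $d=\Psi\circ H$. By (8) and Lemma 4, the required bounds hold when $\kappa$ is small. Since $\Psi$ is injective, it suffices to prove (i) and (ii) with $h=H$.

Let $U$ be the set of off-diagonal pairs lying in no box. It is open, because boxes accumulate only at the diagonal. Each pair in $U$ belongs to $K_n$ for all large $n$. Properties (b) and (c) pass to $H$: it is in general position on $U$, and it takes distinct constant values on the boxes, up to mirror images.

Let $F\ne G$ be nonatomic. Put $\mu=F-G$, $m=(F+G)/2$ and

$$\nu=\mu\otimes\mu+c(\mu\otimes G+G\otimes\mu),\qquad c\in\{0,\tfrac12,1\}.$$

We claim that $H_*\nu\ne0$. For $c=1$ we have $\nu=F\otimes F-G\otimes G$. For $c=1/2$ we have $\nu=F\otimes F-(F\otimes G+G\otimes F)/2$. So the claim gives (i). In all three cases, the positive and negative parts satisfy $\nu_\pm\le4\,m\otimes m$.

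Suppose that $H_*\nu=0$. By Lemma 1(i), the level set of $H$ containing a box consists of that box, its mirror image and an $(m\otimes m)$-null set. Hence

$$\nu(Q\times Q')=0\quad\text{for every box }Q\times Q'.\tag{10}$$

*A set that avoids the boxes.* Choose a compact set $S_0$ with $\mu_+(S_0)>0=\mu_-(S_0)$, and an open set $O\supset S_0$ with $\mu_-(O)<2^{-k}\mu_+(S_0)$. Choose $\ell_*>0$ so that every closed dyadic cube of side at most $\ell_*$ meeting $S_0$ lies in $O$. Call such a cube $Q$ *bad* if $\mu(Q)\le0$.

The maximal bad cubes have disjoint interiors, so no point lies in more than $2^k$ of them. The $\mu_+$-measure of their union is therefore at most

$$\sum_{Q\text{ maximal bad}}\mu_-(Q)\le2^k\mu_-(O)<\mu_+(S_0).$$

Fix $n_0$ with $s_{n_0}\le\ell_*$. There is a Borel set $S\subset S_0$ that meets no bad cube, has diameter at most $s_{n_0}$, and satisfies $\mu(S)>0$.

Boxes of stages at most $n_0$ miss $S\times S$, by the bound on the diameter. If a later box $Q\times Q'$ met $S\times S$, then $\mu(Q)$ and $\mu(Q')$ would both be positive. This would give $\nu(Q\times Q')\ge\mu(Q)\mu(Q')>0$, contrary to (10). So $S\times S$ meets no box.

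*Collisions on this set.* Let $\nu_0$ be the restriction of $\mu\otimes\mu$ to $S\times S$. Since $\mu$ is a positive measure on $S$, we have $0\le\nu_0\le\nu_+$ and $\nu_-(S\times S)=0$. Moreover

$$H_*\nu_0\le H_*\nu_+=H_*\nu_-.$$

Disintegrate $\nu_-$ with respect to $H$, and define

$$\pi(dp,dp')=\tfrac14\,\nu_0(dp)\,\nu_-\big(dp'\mid H=H(p)\big).$$

Both marginals are at most $m\otimes m$. Almost everywhere, $H(p)=H(p')$, $p\in S\times S$ and $p'\notin S\times S$. Thus $\pi$ is a collision measure.

By Lemma 1(i), $H_*\nu_0$ has no atoms. Since $H$ takes only countably many values outside $U$, the measure $\pi$ is carried by $U\times U$. Hence its mass outside $C_n(K_n)$ tends to zero.

For large $n$ we have $S\subset B_n$, and Lemma 3(d) provides a piece $S_\sigma$ with $\mu(S_\sigma)\ge2^{-k}\mu(S)$. Restrict $\pi$ to $C_n(K_n)\cap\{p\in S_\sigma\times S_\sigma\}$, and restrict $m$ to $B_n$. By (9), these restrictions cannot satisfy (4). Therefore

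$$4^{-k-1}\mu(S)^2-o(1)\le8k\,\omega_n(m)+1/n.$$

The right side tends to zero because $m$ is finite and nonatomic. This contradiction proves the claim.

For (ii), let $F,G$ be arbitrary and put $\mu=F-G$. Equalities (1) and (2) give $H_*(\mu\otimes\mu)=0$. As in the discrete theorem of Maa, Pearl and Bartoszyński, the mass at zero gives $\sum_x\mu(\{x\})^2=0$. So $\mu$ has no atoms. If $\mu\ne0$, the claim with $c=0$, applied to the normalizations of $\mu_+$ and $\mu_-$, gives a contradiction. $\square$

Our metric has fine structure at arbitrarily small distances. We now show that a regular expansion at the diagonal would destroy the conclusion. The reason is that one fixed distance law can be reproduced exactly under all small smooth perturbations of distance on an interval. Let $V_1,V_2$ be independent with density $f_0(x)=2(1-x)$ on $[0,1]$.

**LEMMA 5.** *Let $u_r$ be smooth functions on $[0,1]^2$ with $u_r(x,x)=0$ and $u_r(0,y)=y$. Suppose that $u_r(x,y)\to u_0(x,y)=y-x$ in $C^3$ as $r\downarrow0$. For every sufficiently small $r$ there is a probability density $f$ on $[0,1]$ such that, for independent $W_1,W_2$ with density $f$,*

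$$u_r\big(\min(W_1,W_2),\max(W_1,W_2)\big)=_{\mathscr L}|V_1-V_2|.$$

**PROOF.** Write $u=u_r$. For small $r$ we have $u_x<-1/2$ and $u_y>1/2$. For $0\le v\le1$, the curve $u=v$ in the triangle $0\le x\le y\le1$ joins $(0,v)$ to a point $(\zeta(v),1)$. It is both a graph $y=y(x,v)$ and a graph $x=x(y,v)$. The image under $u$ of the measure $\phi\,dx\,dy$ on the triangle has density

$$I[\phi](v)=\int_0^{\zeta(v)}\frac{\phi}{u_y}\big(x,y(x,v)\big)\,dx=-\int_v^1\frac{\phi}{u_x}\big(x(y,v),y\big)\,dy.\tag{11}$$

Differentiating the two expressions gives

$$I[\phi]'(v)=I[\partial_y(\phi/u_y)](v)+\frac{\phi}{u_xu_y}(\zeta(v),1),\tag{12}$$

$$I[\phi]'(v)=I[\partial_x(\phi/u_x)](v)+\frac{\phi}{u_x}(0,v).\tag{13}$$

Each formula requires only the continuity of $\phi$ and of the partial derivative appearing in it.

For $f,g\in C^1[0,1]$, put $\mathcal B_r(f,g)=I[f(x)g(y)]$. Differentiate once by (12), and then differentiate the resulting integrals by (13). This shows that $\mathcal B_r(f,g)$ and its first two derivatives are finite sums of terms

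$$I[f^{(i)}(x)g^{(j)}(y)w],\qquad f(0)g^{(j)}(v)w,\qquad f^{(i)}(\zeta(v))g(1)w,\tag{14}$$

with $i,j\in\{0,1\}$. The weights $w$ are continuous functions, independent of $f$ and $g$, that converge uniformly as $r\downarrow0$. Hence the $\mathcal B_r$ are uniformly bounded bilinear maps from $C^1\times C^1$ to

$$\mathcal Y=\{\eta\in C^2[0,1]:\eta(1)=0\}.$$

Put $L_rg=\mathcal B_r(f_0,g)+\mathcal B_r(g,f_0)$. We claim that $L_r\to L_0$ in operator norm. In each integral term of (14), use the version of (11) whose integration variable is the argument of $g$. The kernel and the limits of integration then converge uniformly. Among the other terms, those containing $g$ or $g'$ composed with $\zeta$ carry the factor $f_0(1)=0$. The rest are products of $g(0)$, $g(1)$, $g(v)$ or $g'(v)$ with uniformly convergent functions. This proves the claim.

A direct calculation gives

$$-\tfrac12(L_0g)'(v)=g(v)-\int_v^1g+\int_0^{1-v}g.$$

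The right side is the identity plus a compact operator on $C^1$. If it vanishes, then $g(1)=0$ and $g'=-e$, where $e(v)=g(v)-g(1-v)$. It follows that $e'(v)=-e(v)-e(1-v)=0$. Since $e(1/2)=0$, we get $e=0$ and then $g=0$. Differentiation is an isomorphism from $\mathcal Y$ onto $C^1$, so the Fredholm alternative shows that $L_0:C^1\to\mathcal Y$ is invertible. The inverses $L_r^{-1}$ therefore exist and are uniformly bounded for small $r$.

With $f=f_0+g$, the equation

$$\mathcal B_r(f,f)=\mathcal B_0(f_0,f_0)\tag{15}$$

is equivalent to

$$g=L_r^{-1}\big(\tfrac12(L_0-L_r)f_0-\mathcal B_r(g,g)\big).$$

For small $r$, the contraction principle gives a solution, with $g\to0$ in $C^1$ as $r\downarrow0$. In particular, $f(0)>0$ and $f'<0$ for small $r$.

Differentiating (15) at $v=1$ by means of (13) gives $f(0)f(1)=0$. Thus $f(1)=0$ and $f\ge0$. Integrating (15) gives $(\int f)^2/2=1/2$. So $f$ is a probability density, and (15) is the asserted equality of laws. $\square$

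Call a smooth function $h$ *flat on the diagonal* if all its partial derivatives, of every order, vanish at every diagonal point of its domain.

**THEOREM 2.** (i) *Let $O\subset\mathbb R^k$ be open. Let $h$ be smooth, symmetric and nonnegative on $O\times O$, with $h(x,x)=0$. If $h$ is not flat on the diagonal, then there are nonatomic laws $F,G$ on disjoint line segments in $O$ that satisfy* (1). *There are also distinct nonatomic laws on $O$ that satisfy* (2).

(ii) *There is a smooth, symmetric, nonnegative function $h$ on $\mathbb R^k\times\mathbb R^k$, vanishing exactly on the diagonal, for which each of* (1) *and* (2) *by itself implies $F=G$ for all nonatomic $F,G$.*

**PROOF.** (i) Let $q\ge1$ be the least order for which some derivative of $z\mapsto h(x,x+z)$ at $z=0$ is nonzero for some $x$. Such a $q$ exists, since otherwise differentiation in $x$ would show that $h$ is flat on the diagonal. Choose a point $x_0$ and a direction $e$ at which the $q$th directional derivative is nonzero. For real $a,b$ near zero, Taylor's formula gives

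$$h(x_0+ae,x_0+be)=(b-a)^q\gamma(a,b),$$

with $\gamma$ smooth and $\gamma(0,0)\ne0$. Since $h\ge0$, the integer $q$ is even and $\gamma>0$ near the origin. Put $D(a,b)=(b-a)\gamma(a,b)^{1/q}$.

Fix $a_0$ near zero. Let $\Gamma$ be the increasing local inverse of $D(a_0,\cdot)$, so that $\Gamma(0)=a_0$. For $x,y\in[0,1]$ and small $r$, define

$$u_r(x,y)=r^{-1}D(\Gamma(rx),\Gamma(ry)).$$

Then $u_r(x,x)=0$ and $u_r(0,y)=y$. These identities force the linear part of $D(\Gamma(x),\Gamma(y))$ at the origin to be $y-x$. Hence $u_r\to y-x$ in $C^3$.

Take the density $f$ from Lemma 5, and let $F$ be its image under $x\mapsto x_0+\Gamma(rx)e$. This law is nonatomic, and

$$h(X_1,X_2)=_{\mathscr L}(r|V_1-V_2|)^q.$$

The right side does not depend on $a_0$. Two different choices of $a_0$, with the same sufficiently small $r$, give laws $F,G$ on disjoint segments that satisfy (1). For these laws, the mixture $M=(F+G)/2$ satisfies

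$$h_*(M\otimes M)=\tfrac12h_*(F\otimes F)+\tfrac12h_*(F\otimes G)=h_*(M\otimes F).$$

So the pair $M,F$ satisfies (2).

(ii) Let $d$ be given by Theorem 1. Put $\chi(u)=e^{-1/u}$ for $u>0$ and $\chi(u)=0$ otherwise. Each function $\chi(d-1/j)$ vanishes near the diagonal and is smooth everywhere. Choose $0<b_j\le2^{-j}$ so that $b_j\chi(d-1/j)$ has $C^j$ norm at most $2^{-j}$ on $B_j\times B_j$. Then $h=\sum_{j\ge1}b_j\chi(d-1/j)$ is smooth. It is a strictly increasing function of $d$ and vanishes when $d=0$, so Theorem 1 applies. $\square$

**REMARK 1.** For $k\ge2$, two observations are the fewest that can work. A continuous function $\phi:\mathbb R^k\to\mathbb R$ always has an uncountable level set. Indeed, if $\phi(x)<c<\phi(y)$, then $\{\phi=c\}$ meets each of uncountably many paths from $x$ to $y$ that share only their endpoints. An uncountable closed set carries distinct nonatomic laws, and the law of $\phi(X)$ cannot distinguish them.

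**REMARK 2.** Atoms cannot be allowed in Theorem 1(i). Any two point masses satisfy (1), and the two-point example in Remark 3 of Maa, Pearl and Bartoszyński defeats (2) for every metric. For (1), however, it is enough that one of the two laws be nonatomic, because $P\{d(Y_1,Y_2)=0\}=\sum_yG(\{y\})^2$.

**REMARK 3.** Theorem 2(i) covers every symmetric, nonnegative, real-analytic $h$ that vanishes exactly on the diagonal. It also covers the distance of every smooth Riemannian metric, whose square is smooth near the diagonal and vanishes there to second order. No isometries are needed. For $k\ge2$ the counterexamples are singular, and we do not settle whether such an $h$ could identify all Lebesgue densities through (1) alone.

## 3. Application

Theorem 1 removes the need for comparisons between samples. Two laboratories that agree on $d$ can separately reduce their observations to the numbers $d(X_{2i-1},X_{2i})$ and $d(Y_{2i-1},Y_{2i})$. These are two independent univariate iid samples. For nonatomic $F$ and $G$, their laws agree exactly when $F=G$. The ordinary two-sample Kolmogorov–Smirnov test applied to them is therefore consistent against every nonatomic alternative. The boxes may produce ties, in which case the usual critical values are conservative.

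The same reduction applies to estimation by matching distance laws, the problem that motivated Maa, Pearl and Bartoszyński. Let $\vartheta\mapsto F_\vartheta$ be a weakly continuous, injective parametrization of nonatomic laws by a compact metric space. Let $\Lambda_\vartheta$ be the law of $d(X_1,X_2)$ under $F_\vartheta$. By Theorem 1, $\vartheta\mapsto\Lambda_\vartheta$ is a continuous injection, so its inverse is continuous. Any minimizer of the Lévy distance between $\Lambda_\vartheta$ and the empirical law of the observed $d(X_{2i-1},X_{2i})$ is thus strongly consistent. This includes location parameters, which within-sample distances in a norm cannot detect.

These conclusions concern identifiability and consistency. The scales in Lemma 3 come from a compactness argument, and the proof gives no rate of convergence.
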